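\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage[skip=5pt, indent=10pt]{parskip}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}

\title{Approximation of Elementary Functions by GELU Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

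\begin{document}

\maketitle

\begin{abstract}
Yakovlev and Puchkin showed that GELU networks approximate products, polynomials, the exponential, the reciprocal and division in Sobolev norms of every order, with explicit bounds on the size of the network, on its weights, and on its derivatives over the whole space.
We give a short, self-contained proof of these results.
The networks are estimated at complex points, so that one application of Cauchy's inequality controls all derivatives.
The exponential and the reciprocal are obtained directly from the trapezoidal rule.
Every original bound is recovered or improved, in all parameters.
In particular, one hidden layer is enough for the exponential and the reciprocal, and two are enough for division.
\end{abstract}

\tableofcontents

\section{Introduction}

We study how well feedforward networks with the GELU activation \citep{hendrycks} approximate elementary functions together with their derivatives.
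The network has to be accurate on a given domain, and its derivatives have to stay moderate everywhere else.
The main results of \citet{yp}, referred to below as [YP], provide such networks for multiplication, multivariate polynomials, the exponential, the reciprocal and division (statements 3.6--3.11, 3.13 and 3.14 there).
They serve as building blocks in the approximation of score functions \citep{ypscore}.

Sobolev error bounds for smooth activations on a fixed compact set were obtained earlier by \citet{guhring} and \citet{deryck}.
Networks for reciprocals and rational functions have been built from geometric series \citep{telgarsky}, Newton's iteration \citep{holk}, Chebyshev expansions \citep{tang} and the emulation of circuits \citep{kratsios}, but these constructions measure the error in the uniform norm.
As far as we know, the proof in [YP] is the only one that yields the full statements.
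It applies a Fa\`a di Bruno estimate at each composition and chooses a new accuracy for each subnetwork.
Its reciprocal is glued from local polynomial networks, with the help of an approximate partition of unity and of approximate identity networks that equalize the depths.

Our proof rests on two observations.
The first is that GELU is an entire function.
It is therefore enough to bound the \emph{values} of a network near the real domain and to apply Cauchy's inequality at the end.
The second is that, whenever the integrals converge,
\begin{equation}
\label{eq:idea}
    \int_\R e^{-t} g(t - x) \, \dd t = e^{-x} \int_\R e^{-t} g(t) \, \dd t,
    \qquad
    \int_\R e^{t} g(e^t x) \, \dd t = \frac1x \int_0^\infty g(s) \, \dd s \quad (x > 0).
\end{equation}
If $g$ is a difference of two neurons, then a Riemann sum for either left-hand side is a network with one hidden layer, and it converges exponentially fast.

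The ingredients themselves are known.
Clipping the input with two neurons is an idea we take from [YP].
Multiplication by rescaled neurons is classical \citep{scarselli, lin}, and binary product trees are used by \citet{schwab}, \citet{deryck} and [YP].
The exponential accuracy of the trapezoidal rule is surveyed by \citet{trefethen}.
\citet{mhaskar} discretized a periodic analogue of the first identity in \eqref{eq:idea} to construct shallow networks.
The second identity, with $g(s) = e^{-s}$, is the usual source of exponential sums for $1/x$ \citep{beylkin}.
Our contribution is to combine these tools into a proof of the results of [YP] that needs no Fa\`a di Bruno formula, Hermite polynomials, identity networks or partitions of unity.
As a by-product, the networks for the exponential and for division have constant depth and fewer parameters.

\medskip
\noindent
\textbf{Paper structure.}\quad
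Section \ref{sec:prelim} fixes the setting.
Section \ref{sec:main} states and proves the approximation theorems and compares each of them with its counterpart in [YP].
Appendix \ref{sec:other} recovers the intermediate lemmas of [YP], which our proofs do not use.
Appendix \ref{sec:aux} proves the two short analytic facts on which they do rely.

\medskip
\noindent
\textbf{Notation.}\quad
For a multi-index $\bk \in \Z_+^I$, the symbols $|\bk|$, $\bk!$, $x^\bk$ and $\partial^\bk$ have their usual meaning.
We put $a \vee b = \max\{a, b\}$, $a \wedge b = \min\{a, b\}$ and, as in [YP], $\log x = \ln(x \vee e)$, so that $\log x \geq 1$.
Both $f \lesssim g$ and $f = \cO(g)$ mean that $|f|$ is at most $g$ times an \emph{absolute} constant.
For $z \in \CC$, let $z_+ = z$ if $\Re z > 0$ and $z_+ = 0$ otherwise.
Finally, $\DD = \{z \in \CC : |z| \leq 1/2\}$.

\section{Preliminaries and notation}
\label{sec:prelim}

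\noindent
\textbf{Norms.}\quad
For a function $f$ that is smooth near $\Omega \subseteq \R^I$, let
$\|f\|_{W^{m, \infty}(\Omega)} = \max_{|\bk| \leq m} \sup_\Omega |\partial^\bk f|$.
For $0 < \rho \leq 1$, let $\Omega_\rho$ be the set of $z \in \CC^I$ such that $\max_i |z_i - x_i| \leq \rho$ for some $x \in \Omega$.
If $f$ is holomorphic near $\Omega_\rho$, then Cauchy's inequality bounds $|\partial^\bk f|$ on $\Omega$ by $\bk! \, \rho^{-|\bk|} \sup_{\Omega_\rho} |f|$.
Hence, for $m \in \N$,
\begin{equation}
\label{eq:cauchy}
    \|f\|_{W^{m, \infty}(\Omega)} \leq (m / \rho)^m \sup_{\Omega_\rho} |f|.
\end{equation}
The factor $(m / \rho)^m$ will be absorbed with the following consequence of $(n/2)^m \leq m! \, e^{n/2}$:
\begin{equation}
\label{eq:absorb}
    (mn)^m e^{-n} \leq (2m^2)^m e^{-n/2}, \quad n > 0.
\end{equation}

\medskip
\noindent
\textbf{Neural networks.}\quad
The GELU activation is $\sigma(z) = z \Phi(z)$, where $\Phi$ is the standard normal distribution function, extended to an entire function.
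A network of depth $L$ with layer sizes $W = (W_0, \dots, W_L)$ is a map
\[
    T_L \circ \sigma \circ T_{L - 1} \circ \dots \circ \sigma \circ T_1,
\]
where $T_j : \R^{W_{j - 1}} \to \R^{W_j}$ are affine and $\sigma$ acts coordinatewise.
It has $L - 1$ hidden layers and width $\|W\|_\infty = \max_j W_j$.
It belongs to $\NN(L, W, S, B)$ if the matrices and biases of the $T_j$ have at most $S$ non-zero entries in total, all of modulus at most $B$.
This is the class considered in [YP].
Every network extends to an entire function on $\CC^{W_0}$.
When we compose networks, we merge the adjacent affine maps.

\section{Main results}
\label{sec:main}

Subsection \ref{sec:elem} introduces the two small networks from which all the others are assembled.
Subsection \ref{sec:poly} treats polynomials.
Subsection \ref{sec:expdiv} treats the exponential and division, and does not depend on Subsection \ref{sec:poly}.

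\subsection{Approximation of clipping and multiplication}
\label{sec:elem}

The first network is a smooth ramp that rises from $0$ to $6$.

\begin{Lem}[ramp function]
\label{lem:ramp}
For real $n \geq 1$, let
\[
    r_n(z) = \frac{\sigma(n(z + 3)) - \sigma(n(z - 3))}{n}.
\]
If $z = x + iy$ and $n|y| \leq 2 + |x|/2$, then
\begin{align*}
    (i) &\quad |r_n(z)| \lesssim 1 \wedge e^{n(x + 3)}, \\
    (ii) &\quad |r_n(z) - 3 - z| \lesssim e^{-n}, \quad \text{provided that } |x| \leq 2.
\end{align*}
\end{Lem}

\begin{proof}
Both points $w = n(z \pm 3)$ satisfy $|\Im w| \leq 4 + |\Re w|/2$.
Thus $\sigma(w) = w_+ + \cO(e^{-|\Re w|})$ by Lemma \ref{lem:gelu}, and
\[
    r_n(z) = (z + 3)_+ - (z - 3)_+ + \cO\big(e^{-n|x + 3|} + e^{-n|x - 3|}\big).
\]
The main term is $0$ for $x \leq -3$ and $6$ for $x > 3$.
In between it equals $z + 3$, which is bounded because $|y| \leq 7/2$ there.
Both claims follow.
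\end{proof}

By $(i)$, we can fix an absolute constant $R \geq 4$ such that the \emph{clipping network} $\chi_n = (r_n - 3)/R$ satisfies, for $|\Im z| \leq 1/n$,
\begin{equation}
\label{eq:clip}
    \chi_n(z) \in \DD,
    \qquad \text{and} \qquad
    |\chi_n(z) - z/R| \lesssim e^{-n} \quad \text{if } |z| \leq 2.
\end{equation}

The second network multiplies two numbers.
For $0 < \delta \leq 1$, define
\[
    q_\delta(z) = \sqrt{\frac{\pi}{2}} \, \frac{\sigma(\delta z) + \sigma(-\delta z)}{\delta^2},
    \qquad
    \mu_\delta(u, v) = \frac{q_\delta(u + v) - q_\delta(u - v)}{4}.
\]
For $|z| \leq 1$ we have $\sigma(z) + \sigma(-z) = z(2\Phi(z) - 1) = \sqrt{2/\pi} \, z^2 + \cO(|z|^4)$, and so
\begin{equation}
\label{eq:square}
    |q_\delta(z) - z^2| \lesssim \delta^2 |z|^4, \quad |z| \leq 1.
\end{equation}
We write $\mu$ for $\mu_\delta$ with $\delta = e^{-n}$.
If $n$ exceeds an absolute constant, then \eqref{eq:square} gives $|\mu(u, v) - uv| \leq e^{-n} \leq 1/4$ on $\DD^2$.
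Consequently, for all $u, v, u', v' \in \DD$,
\begin{equation}
\label{eq:mult}
    \mu(u, v) \in \DD,
    \qquad
    |\mu(u, v) - u'v'| \leq e^{-n} + \big(|u - u'| \vee |v - v'|\big).
\end{equation}
The later proofs use only \eqref{eq:mult}.
On the real line, the same networks are accurate on all scales at once.

\begin{Th}[approximation of the square and of multiplication]
\label{th:mult}
For every $m \in \N$ and $\eps \in (0, 1)$ there is $\delta$ such that, for all $C \geq 1$,
\[
    \|q_\delta - x^2\|_{W^{m, \infty}([-C, C])} \vee \|\mu_\delta - xy\|_{W^{m, \infty}([-C, C]^2)} \leq C^3 \eps.
\]
Both networks have $L = 2$ and $\log B \lesssim \log(1/\eps) + \log m$.
The first has $\|W\|_\infty = 2$ and $S = 4$, and the second has $\|W\|_\infty = 4$ and $S = 12$.
\end{Th}

\begin{proof}
We may assume that $m \geq 3$.
Let $\delta \leq 1/m$ and $E(x) = q_\delta(x) - x^2$.
By Lemma \ref{lem:gelu}, for $3 \leq k \leq m$ and $x \in \R$,
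\[
    |E^{(k)}(x)| \lesssim k! \, \delta^{k - 2} \leq 6\delta (m\delta)^{k - 3} \leq 6\delta.
\]
By \eqref{eq:square}, $E(0) = E'(0) = E''(0) = 0$, so Taylor's formula gives $|E^{(k)}(x)| \lesssim \delta |x|^{3 - k}$ for $k \leq 2$.
Since $\mu_\delta(x, y) - xy = (E(x + y) - E(x - y))/4$, both norms are $\cO(C^3 \delta)$.
Take for $\delta$ a small absolute multiple of $\eps/m$.
The configurations can be read off the definitions.
\end{proof}

Theorem \ref{th:mult} contains [YP, Lemma 3.6 and Corollary 3.7], and this particular proof is essentially theirs.

\subsection{Approximation of polynomials}
\label{sec:poly}

Each of the next three theorems involves a quantity $\ell \geq m$.
In the proofs we take $n = \Lambda \ell$, where $\Lambda$ is a large absolute constant.
The implied constants in the error estimates do not depend on $n$, so $\Lambda$ can be fixed after these estimates are made.
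We begin with a statement that covers products, monomials and general polynomials.

\begin{Th}[approximation of polynomials]
\label{th:poly}
Let $I, d, m \in \N$ with $d \geq 2$, and let $K \geq 1$ and $\eps \in (0, 1)$.
Let $f(x) = \sum_{\bk \in \cA} a_\bk x^\bk$, where $\cA \subset \Z_+^I$ consists of $P \geq 1$ multi-indices with $|\bk| \leq d$, and $|a_\bk| \leq 1$.
Put $\ell = \log(P/\eps) + d \log K + m \log m$.
Then some $\varphi \in \NN(L, W, S, B)$ satisfies
\begin{align*}
    (i) &\quad \|\varphi - f\|_{W^{m, \infty}([-K, K]^I)} \leq \eps, \\
    (ii) &\quad \|\varphi\|_{W^{m, \infty}(\R^I)} \leq P \exp\{\cO(d \log K + m \log \ell)\}.
\end{align*}
Its configuration is $L = \lceil \log_2 d \rceil + 2$, $\|W\|_\infty \lesssim I \vee dP$, $S \lesssim dP$ and $\log B \lesssim \ell$.
\end{Th}

\begin{proof}
Let $J = \lceil \log_2 d \rceil$ and $D = 2^J < 2d$.
For each $\bk \in \cA$, take a complete binary tree with $D$ leaves.
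For every $i$, place $\chi_n(z_i / K)$ at $k_i$ of the leaves, and place the constant $1/(RK)$ at the remaining $D - |\bk|$ leaves.
Let each inner node apply $\mu$ to its two children, and let $p_\bk(z)$ be the value at the root.
Define
\[
    \varphi = (RK)^D \sum_{\bk \in \cA} a_\bk p_\bk.
\]
If $z \in (\R^I)_{1/n}$, then all values in the trees lie in $\DD$, by \eqref{eq:clip} and \eqref{eq:mult}.
Hence $|\varphi(z)| \leq P (RK)^D$, and \eqref{eq:cauchy} gives $(ii)$.

Now let $z \in ([-K, K]^I)_{1/n}$.
Compare each tree with the one that has $z_i/(RK)$ in place of $\chi_n(z_i/K)$ and exact multiplication in place of $\mu$.
The values of the latter tree also lie in $\DD$, and its root carries $z^\bk / (RK)^D$.
The discrepancy is $\cO(e^{-n})$ at the leaves by \eqref{eq:clip}, and it grows by at most $e^{-n}$ per level by \eqref{eq:mult}.
Thus $|\varphi(z) - f(z)| \lesssim P (RK)^D J e^{-n}$.
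By \eqref{eq:cauchy} and \eqref{eq:absorb},
\[
    \|\varphi - f\|_{W^{m, \infty}([-K, K]^I)} \lesssim P (RK)^{2d} J (2m^2)^m e^{-n/2},
\]
which gives $(i)$ once $\Lambda$ is large.

The leaves form the first hidden layer, with two neurons each.
The inner nodes form $J$ further hidden layers, with four neurons each.
So there are $\cO(dP)$ hidden neurons, each with at most eight incoming weights, and the output reads $4P$ of them.
All weights and biases are $\cO((RK)^D e^{2n})$.
\end{proof}

To compare with [YP, Lemma 3.10], let $\cA$ consist of all $\bk$ with $|\bk| \leq d$.
Then $P = \binom{d + I}{d} \leq (d + I)^{d \wedge I} \wedge 2^{d + I}$, so $\ell \lesssim \log(1/\eps) + I + d \log K + m \log m$.
Theorem \ref{th:poly} therefore implies the bounds stated there, namely $L \lesssim \log d$, $\|W\|_\infty \vee S \lesssim (d + I)^{3 + d \wedge I}$ and
\begin{align*}
    \log \|\varphi\|_{W^{m, \infty}(\R^I)} &\lesssim (m^2 + md + I) \log(mdKI \log(1/\eps)), \\
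    \log B &\lesssim \big(\log(1/\eps) + m^2 (d + I) \log(mdKI) + m^2 d^2\big) \log(d + I).
\end{align*}
The case $P = 1$ gives [YP, Lemma 3.8 and Corollary 3.9], on the product of $d$ numbers and on monomials.
The sizes $\cO(d^2)$ and $\cO((d \vee I)^3)$ stated there become $\cO(d)$ and $\cO(d \vee I)$.
The other bounds there, $(m^2 + d) \log(mdK \log(1/\eps))$ for the logarithm of the global norm and $(\log(1/\eps) + (d + m) \log K + m^2 d^2) \log d$ for $\log B$, also follow.

\subsection{Approximation of the exponential and of division}
\label{sec:expdiv}

We now discretize the two identities in \eqref{eq:idea}.
The error of the infinite Riemann sums is bounded in Lemma \ref{lem:trap}.
To truncate them, we use the geometric series bounds
\begin{equation}
\label{eq:geom}
    h \sum_{t \in h\Z, \; t \geq s} e^{-t} \leq 2 e^{-s},
    \qquad
    h \sum_{t \in h\Z, \; t \leq s} e^{t} \leq 2 e^{s},
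    \qquad 0 < h \leq 1, \; s \in \R.
\end{equation}

\begin{Th}[approximation of the exponential]
\label{th:exp}
Let $m \in \N$ and $\eps \in (0, 1)$, and put $\ell = \log(1/\eps) + m \log m$.
Then some $\varphi_{exp} \in \NN(L, W, S, B)$ satisfies
\begin{align*}
    (i) &\quad \|\varphi_{exp} - e^{-x}\|_{W^{m, \infty}([-1, +\infty))} \leq \eps, \\
    (ii) &\quad \|\varphi_{exp}\|_{W^{m, \infty}(\R)} \leq \exp\{\cO(m \log(m \log(1/\eps)))\}.
\end{align*}
Its configuration is $L = 2$, $\|W\|_\infty \vee S \lesssim \ell^3$ and $B \lesssim \ell^2$.
\end{Th}

\begin{proof}
Let $F(u) = e^{-u} r_n(u)$.
Since $n \geq 2$, Lemma \ref{lem:ramp}$(i)$ gives $|F(u)| \lesssim e^{-|\Re u|}$ for $|\Im u| \leq 2/n$.
For real $u$, Lemma \ref{lem:gelu} gives $\sigma(nu)/n = u_+ + \cO(e^{-2|u|}/n)$.
Hence, for large $n$,
\[
    c := \int_\R F = (e^3 - e^{-3}) \int_\R e^{-u} \, \frac{\sigma(nu)}{n} \, \dd u = (e^3 - e^{-3})(1 + \cO(1/n)) \geq 1.
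\]
Put $h = n^{-2}$ and
\[
    \varphi_{exp}(z) = \frac hc \sum_{t \in h\Z \cap [-6, n]} e^{-t} r_n(t - z).
\]
This network has one hidden layer with $\cO(n^3)$ neurons, and its weights and biases are $\cO(n^2)$.
By Lemma \ref{lem:ramp}$(i)$ and \eqref{eq:geom}, $|\varphi_{exp}| \lesssim 1$ on $\R_{1/n}$.
So \eqref{eq:cauchy} gives $\|\varphi_{exp}\|_{W^{m, \infty}(\R)} \lesssim (mn)^m$, which is $(ii)$.

Let $|\Im z| \leq 1/n$ and $\Re z \geq -2$.
By Lemma \ref{lem:trap} with $b = 1/n$, the untruncated sum is
\[
    \frac hc \sum_{t \in h\Z} e^{-t} r_n(t - z) = e^{-z} \, \frac hc \sum_{t \in h\Z} F(t - z) = e^{-z} + \cO(e^{-n}).
\]
By Lemma \ref{lem:ramp}$(i)$, an omitted term $e^{-t} r_n(t - z)$ is $\cO(e^{-t})$ if $t > n$.
If $t < -6$, then it is at most a constant times
\[
    e^{-t} e^{n(t + 5)} \leq e^{-t} e^{-n} e^{2(t + 6)} \lesssim e^{-n} e^{t}.
\]
Now \eqref{eq:geom} gives $|\varphi_{exp}(z) - e^{-z}| \lesssim e^{-n}$.
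By \eqref{eq:cauchy} and \eqref{eq:absorb}, the norm in $(i)$ is $\cO((2m^2)^m e^{-n/2})$, which is at most $\eps$ once $\Lambda$ is large.
\end{proof}

Theorem \ref{th:exp} implies [YP, Lemma 3.11].
That lemma concerns $[-A, +\infty)$ with $0 \leq A \leq 1$ and has $m^2$ in place of the leading factor $m$ in $(ii)$.
Its network has $L \lesssim \log m + \log\log(1/\eps)$, $\|W\|_\infty \vee S \lesssim m^{12} \log^4(1/\eps)$ and $\log B \lesssim m^{11} \log^3(1/\eps)$.

If we use dilations of the ramp instead of its translations, we obtain the reciprocal.

\begin{Th}[approximation of the reciprocal and of division]
\label{th:div}
Let $m, N \in \N$ and $\eps \in (0, 1)$.
Put $\Omega = [2^{-N}, +\infty)$ and $\ell = \log(1/\eps) + mN + m \log m$.
Then there are networks $\varphi_{rec}$ of depth $2$ and $\varphi_{div}$ of depth $3$ such that
\begin{align*}
    (i) &\quad \|\varphi_{rec} - 1/x\|_{W^{m, \infty}(\Omega)} \vee \|\varphi_{div} - x/y\|_{W^{m, \infty}([-1, 1] \times \Omega)} \leq \eps, \\
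    (ii) &\quad \|\varphi_{rec}\|_{W^{m, \infty}(\R)} \vee \|\varphi_{div}\|_{W^{m, \infty}(\R^2)} \leq \exp\{\cO(mN + m \log(m \log(1/\eps)))\}.
\end{align*}
Both have $\|W\|_\infty \vee S \lesssim \ell^2$ and $\log B \lesssim \ell$.
\end{Th}

\begin{proof}
\textbf{Step 1: the reciprocal.}\quad
Let $g(w) = r_1(-w) = \sigma(3 - w) - \sigma(-3 - w)$.
By Lemma \ref{lem:ramp}$(i)$,
\begin{equation}
\label{eq:g}
    |g(w)| \lesssim 1 \wedge e^{-\Re w} \quad \text{if } |\Im w| \leq 2 + |\Re w|/2.
\end{equation}
Let $F(u) = e^u g(e^u)$.
If $|\Im u| \leq 1/3$, then $w = e^u$ satisfies $|\Im w| \leq (\Re w)/2$ and $\Re w \geq |w|/2$.
Hence $|F(u)| \lesssim |w| e^{-|w|/2} \lesssim e^{-|\Re u|}$.
The integral of $F$ is a positive absolute constant:
\[
    c := \int_\R F = \int_0^\infty g = \int_{-3}^3 \sigma = \int_0^3 s (2\Phi(s) - 1) \, \dd s > 0.
\]
Put $h = 1/(6n)$, $T = 2^{N + 2} n$ and
\[
    \varphi_{rec}(z) = \frac hc \sum_{t \in h\Z \cap [-n, \, \ln T]} e^t g(e^t z).
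\]
By \eqref{eq:g} and \eqref{eq:geom}, $|\varphi_{rec}| \lesssim T$ on $\R_{1/T}$.

Let $z \in \Omega_{1/T}$.
Then $\Re z \geq 2^{-N - 1} = 2n/T$ and $|\Im z| \leq 1/T$, so $|\arg z| \leq 1/(2n) \leq 1/6$.
By Lemma \ref{lem:trap} with $b = 1/6$, applied at the principal value of $\ln z$, the untruncated sum is
\[
    \frac hc \sum_{t \in h\Z} e^t g(e^t z) = \frac1z \cdot \frac hc \sum_{t \in h\Z} F(t + \ln z) = \frac1z + \cO(T e^{-n}).
\]
The bound \eqref{eq:g} applies at every point $e^t z$.
Thus an omitted term $e^t g(e^t z)$ is $\cO(e^t)$ if $t < -n$.
If $s = e^t / T > 1$, then it is at most a constant times
\[
    T s e^{-2ns} \leq T e^{-n} s e^{-s} \lesssim T e^{-n} / s = T^2 e^{-n} e^{-t}.
\]
Now \eqref{eq:geom} gives $|\varphi_{rec}(z) - 1/z| \lesssim T e^{-n}$.

\noindent
\textbf{Step 2: division.}\quad
Choose $M$ with $T \leq M \lesssim T$ such that $\varphi_{rec}/M$ maps $\R_{1/T}$ into $\DD$, and define
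\[
    \varphi_{div}(w, z) = RM \, \mu\big(\chi_n(w), \, \varphi_{rec}(z)/M\big).
\]
Since $1/T \leq 1/n$, \eqref{eq:clip} and \eqref{eq:mult} give $|\varphi_{div}| \lesssim T$ on $(\R^2)_{1/T}$.
On $([-1, 1] \times \Omega)_{1/T}$, the points $u' = w/R$ and $v' = 1/(Mz)$ lie in $\DD$ and are within $\cO(e^{-n})$ of the two arguments of $\mu$.
So \eqref{eq:mult} gives $|\varphi_{div}(w, z) - w/z| \lesssim T e^{-n}$ there.

\noindent
\textbf{Step 3: derivatives and configuration.}\quad
Apply \eqref{eq:cauchy} with $\rho = 1/T$.
The norms in $(ii)$ are $\cO(T (mT)^m) = \exp\{\cO(mN + m \log n)\}$, and $\log n \lesssim N + \log(m \log(1/\eps))$, which proves $(ii)$.
By \eqref{eq:absorb} with $m + 1$ in place of $m$, the norms in $(i)$ are at most a constant times
\[
    T (mT)^m e^{-n} \leq \big(2^{N + 3} (m + 1)^2\big)^{m + 1} e^{-n/2}.
\]
This proves $(i)$ once $\Lambda$ is large.
The hidden layer of $\varphi_{rec}$ has $\cO((n + \ln T)/h) = \cO(n^2)$ neurons.
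The network $\varphi_{div}$ has two more neurons in that layer, and a second hidden layer of four neurons.
All weights and biases are $\cO(T e^{2n}) = e^{\cO(n)}$.
\end{proof}

Theorem \ref{th:div} implies [YP, Lemmas 3.13 and 3.14], where the denominator ranges over $[2^{-N}, 1]$.
The table lists the bounds up to absolute constants, with $\lambda = \log(1/\eps)$, so that $\ell = \lambda + mN + m \log m$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cccc}
 & $L$ & $\|W\|_\infty \vee S$ & $\log B$ & $\log$ of the norm in $(ii)$ \\
\hline
{[YP]}, reciprocal & $\log(mN\lambda)$ & $m^8 N (N^4 + m^4 \lambda^4)$ & $m^8 (N^4 + m^4 \lambda^4)$ & $m^3 (N + \log(m\lambda))$ \\
{[YP]}, division & $\log(mN\lambda)$ & $m^{21} N^5 \lambda^4$ & $m^{24} N^4 \lambda^4$ & $m^4 (N + \log(m\lambda))$ \\
Theorem \ref{th:div} & $2$ and $3$ & $\ell^2$ & $\ell$ & $m (N + \log(m\lambda))$
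\end{tabular}
\end{center}

\appendix

\section{Other elementary operations}
\label{sec:other}

The remaining statements in Section 3 of [YP] are steps of the original proof.
We did not need them, but some are used in later work \citep{ypscore}, so we derive them as well.
The networks for the shallow identity and for clipping, and the passage from the step function to a partition of unity, are those of [YP].
Throughout, $m \in \N$, $\eps \in (0, 1)$ and $\ell = \log(1/\eps) + m \log m$.

\medskip
\noindent
\textbf{Identity} [YP, Lemma 3.1].\quad
Let $\delta \leq 1/m$ and $E(x) = 2\sigma(\delta x)/\delta - x$.
Then $E(0) = E'(0) = 0$, and Lemma \ref{lem:gelu} gives $|E^{(k)}| \lesssim k! \, \delta^{k - 1} \leq 2\delta$ on $\R$ for $2 \leq k \leq m \vee 2$.
If $\delta$ is a small multiple of $\eps/m$, then Taylor's formula gives $\|E\|_{W^{m, \infty}([-C, C])} \leq C^2 \eps$ for all $C \geq 1$.
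The network has one neuron and $B \lesssim m/\eps$.

\medskip
\noindent
\textbf{Clipping and deep identity} [YP, Lemmas 3.5 and 3.2].\quad
Let $s(x) = \sigma(nx)/n$ with $n = \Lambda\ell$.
Lemma \ref{lem:gelu} and \eqref{eq:cauchy} with $\rho = 1/n$ give, for $k \geq 1$,
\[
    \sup_\R |s - x_+| \lesssim 1/n, \qquad
    \sup_\R |s^{(k)}| \lesssim k! \, n^{k - 1}, \qquad
    \|s - x_+\|_{W^{m, \infty}(\{|x| \geq 1/2\})} \lesssim (mn)^m e^{-n/2}.
\]
For $A \geq 1$ and $a = A + 1/2$, put $\varphi_{clip}(x) = s(x + a) - s(x - a) - a$.
If $\Lambda$ is large, then its difference from $(x \vee (-a)) \wedge a$ is at most $1/2$ on $\R$.
By \eqref{eq:absorb} applied to $n/2$, this difference has $W^{m, \infty}$-norm at most $\eps$ on $\{|x| \leq A\} \cup \{|x| \geq A + 1\}$.
Moreover, $|\varphi_{clip}^{(k)}| \leq \exp\{\cO(k \log \ell)\}$ on $\R$ for $1 \leq k \leq m$.
The network has $L = \|W\|_\infty = 2$, $S = 7$ and $B \lesssim A\ell$.
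Appending layers that compute $u = \sigma(u) - \sigma(-u)$ realizes the same function with any depth $L \geq 2$, width $2$, $S \lesssim L$ and $B \lesssim A\ell$.

\medskip
\noindent
\textbf{Step function and partition of unity} [YP, Lemmas 3.3 and 3.4].\quad
For $\varkappa \in (0, 1)$, take $\varphi_{clip}$ with $A = 1$ and accuracy $\eps (\varkappa/2)^m$, and put $H(x) = 1/2 + \varphi_{clip}(2x/\varkappa)/3$.
In $W^{m, \infty}$, this two-neuron network is within $\eps/3$ of $0$ on $(-\infty, -\varkappa]$ and of $1$ on $[\varkappa, +\infty)$.
It has $\|H\|_{W^{m, \infty}(\R)} \leq \exp\{\cO(m \log(\ell/\varkappa))\}$ and $\log B \lesssim \log(\ell/\varkappa)$.
Now let $a_i = 2^{i - N}$ and $\varkappa = a_0$.
Put $H_0 = 1$, $H_N = 0$ and $H_i(x) = H(x - a_i)$ for $0 < i < N$.
The functions $\psi_i = H_{i - 1} - H_i$, $1 \leq i \leq N$, sum to one and inherit the bounds on $H$.
Since $a_{i + 1} - a_i \geq \varkappa$, the norm of $\psi_i$ is at most $\eps$ on $(-\infty, a_{i - 2}]$ if $i \geq 2$, and on $[a_{i + 1}, +\infty)$ if $i < N$.

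\medskip
\noindent
\textbf{Reciprocal on a segment} [YP, Lemma 3.12].\quad
For a segment $[a, b]$ with $0 < a < 1$, apply Theorem \ref{th:div} with $N = \lceil \log_2(1/a) \rceil$.

\section{Auxiliary results}
\label{sec:aux}

\begin{Lem}[GELU in the complex plane]
\label{lem:gelu}
If $z = x + iy$ and $|y| \leq 4 + |x|/2$, then
\[
    |\sigma(z) - z_+| \lesssim e^{-|x|}.
\]
Moreover, $|\sigma^{(k)}(x)| \lesssim k!$ for all $x \in \R$ and $k \geq 1$.
\end{Lem}

\begin{proof}
From $\Phi(z) + \Phi(-z) = 1$ we get $\sigma(z) = z + \sigma(-z)$.
So it suffices to prove both claims for $x \leq 0$.
The formula
\[
    \Phi(z) = \frac{1}{\sqrt{2\pi}} \int_0^\infty e^{-(z - s)^2/2} \, \dd s
\]
holds on $\R$, and hence on $\CC$.
For $x \leq 0$, the integrand has modulus at most $e^{(y^2 - x^2 - s^2)/2}$.
Since $y^2 \leq 32 + x^2/2$, we obtain $|\sigma(z)| \lesssim (1 + |x|) e^{-x^2/4} \lesssim e^{-|x|}$.
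The first claim shows that $\sigma$ is bounded on the half-strip $\{\Re z \leq 1, \, |\Im z| \leq 1\}$.
Cauchy's inequality on unit discs centred at $x \leq 0$ gives the second claim.
\end{proof}

The next lemma is classical \citep{trefethen}.
We include the usual proof.

\begin{Lem}[trapezoidal rule]
\label{lem:trap}
Let $0 < b \leq 1$, $n \geq 1$ and $h = b/n$.
Let $F$ be an entire function such that $|F(u)| \lesssim e^{-|\Re u|}$ for $|\Im u| \leq 2b$.
Then
\[
    h \sum_{t \in h\Z} F(t + z) = \int_\R F + \cO(e^{-n}) \quad \text{for all } z \text{ with } |\Im z| \leq b.
\]
\end{Lem}

\begin{proof}
Denote the left-hand side by $G(z)$.
By \eqref{eq:geom}, the series converges locally uniformly on the strip $|\Im z| \leq 2b$, and $|G| \lesssim 1$ there.
The function $G$ is $h$-periodic and holomorphic inside the strip, so $G(z) = \sum_{k \in \Z} c_k e^{2\pi i k z / h}$, with $c_0 = h^{-1} \int_0^h G = \int_\R F$.
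Moving the integral that defines $c_k$ to the line $\Im z = -2b \operatorname{sign} k$ gives $|c_k| \lesssim e^{-4\pi |k| n}$.
For $|\Im z| \leq b$ we have $|e^{2\pi i k z / h}| \leq e^{2\pi |k| n}$.
Therefore $|G(z) - c_0| \lesssim \sum_{k \neq 0} e^{-2\pi |k| n} \lesssim e^{-n}$.
\end{proof}

\end{document}
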